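# Which Adversaries Admit an Efficient Reduction from Robust to Non-Robust PAC Learning? A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which adversaries an efficient PAC learner can always be turned into an efficient adversarially robust learner. We settle this for all adversaries that substitute symbols coordinate by coordinate according to a finite rule, such as $\ell_\infty$ perturbations of pixels or synonym replacement. Apart from rules that trivialize the problem, there are two cases. Either the substitutions can be neutralized by normalizing each symbol, and one call to the non-robust learner suffices, or some class of *two* efficiently computable concepts has no efficient robust learner of any kind, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. If the adversary is limited to a constant number of substitutions, normalization no longer helps: under non-uniform SETH, for every rule that can change a symbol, the cost of sample-efficient robust learning is nearly linear in the number of perturbations.

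## 1 Introduction

An adversary $\mathcal U$ may replace a test point $x$ with any $z\in\mathcal U(x)$, and a robust learner seeks a predictor $f$ with small *robust risk*

$$\mathrm R_{\mathcal U}(f;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x): f(z)\ne y\big].$$

Montasser, Hanneke and Srebro (2020) showed how to build a robust learner from a non-robust PAC learner. The number of calls in their reduction is polylogarithmic in $|\mathcal U|=\sup_x|\mathcal U(x)|$. However, the reduction enumerates the perturbations of each training point, so its running time is linear in $|\mathcal U|$. To avoid this, they proposed giving the reduction a sampling oracle or a mistake oracle for $\mathcal U$. Both oracles leave the search through $\mathcal U(x)$ to someone else.

For some adversaries no search is needed. If words can be exchanged freely within synonym classes, we can replace each word with a representative of its class and train once, although $|\mathcal U|$ is exponential. So the cost of a reduction depends on the structure of the adversary, and we ask:

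> *For which adversaries is every efficiently PAC learnable class also efficiently robustly learnable?*

We answer this for *substitution adversaries*. Here inputs are strings in $\Sigma^n$ over a finite alphabet, and a rule lists the symbols that may replace each symbol.

**Related Work** The statistical side of the problem is now settled: Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity linear in the VC dimension for every adversary. Their learners call a robust ERM oracle, and those of Montasser, Hanneke and Srebro (2021) call an attack oracle. Neither line of work addresses the cost of implementing the oracle.

Computational separations between robust and non-robust learning are known for particular adversaries. Bubeck et al. (2019), Degwekar et al. (2019) and Gourdeau et al. (2019) derive them from statistical query lower bounds, cryptography, or hardness of PAC learning, for selected families of distributions. Awasthi et al. (2019) prove NP-hardness for quadratic threshold functions under $\ell_\infty$ perturbations, for *proper* learners. This does not rule out reductions, whose output is typically improper.

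The closest classification result we know is due to Montasser, Goel, Diakonikolas and Srebro (2020). They fix the class to be halfspaces and relate efficient robust learning to separation oracles for $\mathcal U$. We ask about all classes at once, as a reduction requires. Our positive case is essentially the robust encoding method of Jones et al. (2020). The contribution is the converse: whenever normalization fails, so does every other method.

**Main Results** In Section 3, the adversary may apply its rule at every coordinate. Call a rule *normalizable* if some map on symbols sends all replacements of each symbol $a$ to a single replacement of $a$. Call it *degenerate* if every two symbols have a common replacement.

**Theorem 3.1 (Informal).** *For a normalizable or degenerate rule, robust learning reduces to PAC learning with at most one call and linear overhead. For every other rule, some class of two polynomial-time concepts cannot be efficiently robustly learned, even improperly, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under ETH, the cost cannot be $2^{o(n/\log n)}$.*

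For the hard rules, it follows that an efficient general reduction exists if and only if the mistake oracle can be implemented efficiently (Corollary 3.7).

In Section 4, the adversary may change at most $\rho$ coordinates. This weaker adversary can be much harder to defend against.

**Theorem 4.1 (Informal).** *Fix any rule that can change a symbol. Under SETH, for every constant $\rho$, robustly learning some class of two concepts from $|\mathcal U|^{o(1)}$ examples costs $|\mathcal U|^{1-o(1)}$. Under ETH, for budgets up to $n^{1/3}$, the cost is $|\mathcal U|^{\Omega(1)}$ for any number of examples.*

Thus the linear dependence on $|\mathcal U|$ in the reduction of Montasser, Hanneke and Srebro (2020) is essentially optimal for every such adversary with a constant budget, including Hamming balls. This holds even if the learner knows the class explicitly.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. Let $\mathcal X=\Sigma^n$ and $\mathcal Y=\{\pm1\}$. Logarithms are base two, and asymptotic notation hides dependence on $\Sigma$.

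**Definition 2.1 (Substitution Adversary).** A *rule* is a map $V:\Sigma\to2^\Sigma$ with $a\in V(a)$ for all $a$. It defines the adversary $\mathcal U_V(x)=V(x_1)\times\dots\times V(x_n)$. The *budgeted* adversary $\mathcal U_{V,\rho}$ allows only those $z\in\mathcal U_V(x)$ that differ from $x$ in at most $\rho$ coordinates.

**Definition 2.2 (Types of Rules).** A rule $V$ is:

- *normalizable* if there is $\kappa:\Sigma\to\Sigma$ such that, for every $a$, we have $\kappa(a)\in V(a)$ and $\kappa(p)=\kappa(a)$ for all $p\in V(a)$;
- *degenerate* if $V(a)\cap V(a')\neq\emptyset$ for all $a,a'$;
- *hard* if it is neither.

A distribution $\mathcal D$ is *robustly realizable* by $\mathcal C$ if $\mathrm R_{\mathcal U}(c;\mathcal D)=0$ for some $c\in\mathcal C$. A robust PAC learner attains robust risk at most $\varepsilon$ with probability at least $1-\delta$ on every such distribution. Non-robust PAC learning is the case $\mathcal U(x)=\{x\}$.

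We measure cost by Boolean circuit size, counting input wires. A class is *efficiently* learnable if its concepts have circuits of size $\mathrm{poly}(n)$, and training and prediction have circuits of size $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. Our lower bounds apply to the following weak notion, which places no restriction on the form of the predictor.

**Definition 2.3 (Learner).** An *$(m,s,\eta)$-learner* for $\mathcal C$ with respect to $\mathcal U$, where $\eta>0$, is a circuit $\mathcal B(S,\omega,z)$ of size $s$. It reads $m$ labeled examples $S$, random bits $\omega$ and a test point $z$, and outputs a label. For every robustly realizable $\mathcal D$, it satisfies

$$\mathbb E_{S\sim\mathcal D^m,\,\omega}\ \mathrm R_{\mathcal U}\big(\mathcal B(S,\omega,\cdot);\mathcal D\big)\le\tfrac12-\eta .$$

Note that $m\le s$. A robust PAC learner with $\varepsilon=\delta=1/8$ achieves $\eta=1/4$.

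Let $\mathrm{SAT}(K,\ell)$ be the minimum size of a circuit that decides satisfiability of circuits with at most $\ell$ inputs and a description of at most $K$ bits. Descriptions are padded with zeros, so this quantity is nondecreasing in both arguments. We use the following non-uniform hypotheses.

- **ETH:** for some constant $j$, $\mathrm{SAT}(j\ell\lceil\log\ell\rceil,\ell)$ is not $2^{o(\ell)}$.
- **SETH:** for every $\delta>0$ there is $j$ such that $\mathrm{SAT}(\ell^j,\ell)$ is not $O(2^{(1-\delta)\ell})$.

Both follow from the non-uniform versions of the usual hypotheses for CNF formulas (Impagliazzo and Paturi, 2001), the first through the sparsification lemma (Impagliazzo et al., 2001).

Finally, we need polynomial reconstruction.

**Lemma 2.4 (Guruswami and Sudan, 1999).** *Given $P$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, and integers $D\ge0$ and $A\ge1$ with $A^2>DP$, one can list in time $\mathrm{poly}(P,q)$ all polynomials of degree at most $D$ whose graph contains at least $A$ of the points.*

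## 3 Learning with Unlimited Substitutions

In this section $\mathcal U=\mathcal U_V$. The following theorem classifies all rules.

**Theorem 3.1.** *Let $V$ be a rule.*

1. *If $V$ is normalizable or degenerate, then any PAC learner $\mathcal A$ for any class $\mathcal C$ yields a robust PAC learner for $\mathcal C$. It has the same sample complexity, makes at most one call to $\mathcal A$, and uses linear additional time.*
2. *If $V$ is hard, there are classes $\mathcal C_n=\{c_+,c_-\}$ of polynomial-time computable concepts and parameters $K,\ell=\Theta(n)$ such that, for all large $n$, every $(m,s,\eta)$-learner for $\mathcal C_n$ satisfies*
$$\mathrm{SAT}(K,\ell)\le \mathrm{poly}(n)\cdot s\,m^2/\eta^2 .$$
*In particular, $\mathcal C_n$ is not efficiently robustly learnable unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under ETH, it has no learners with $s/\eta=2^{o(n/\log n)}$.*

A class of two polynomial-time concepts is efficiently PAC learnable: return a concept consistent with the sample. So all the difficulty in part 2 comes from the adversary.

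**Example 3.2.** Exchange within synonym classes is normalizable. The $\ell_\infty$ rule $V(a)=\{p:|p-a|\le r\}$ on $\{0,\dots,L\}$, with $r\ge1$, is degenerate if $L\le2r$ and hard otherwise.

For a less obvious case, take $\Sigma=\{0,1,2,\sharp\}$, with $V(\sharp)=\{\sharp\}$ and $V(a)=\{a,a+1 \bmod 3\}$ for $a\ne\sharp$. Under any robustly realizable distribution, the label is determined by the positions of the symbol $\sharp$, which the adversary cannot alter. The rule is nevertheless hard, because a normalization would need a point of $V(0)\cap V(1)\cap V(2)=\emptyset$.

We first outline the proof of part 2. Each example describes two search problems. A positive example carries a solution to the first, and a negative example carries a solution to the second. The adversary cannot erase the solution that is present, but it can supply the missing one. The two concepts disagree only at points that carry both solutions. We show that deciding which concept is robust amounts to weakly predicting a bit of the missing solution. The learner must do this on every distribution, so it can be boosted into a circuit that solves the search problem in the worst case.

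The next definition isolates what this argument needs from the adversary. We identify the subscripts $\pm$ with $\pm1$.

**Definition 3.3 (Crossing).** Let $1\le\ell\le K$. A *$(K,\ell)$-crossing* for an adversary $\mathcal U$ on $\Sigma^n$ consists of:

- an encoding $E:\{0,1\}^{4K}\to\Sigma^{n_1}$, each coordinate of which depends on at most one bit;
- distributions $P_\sigma(w)$ on $\Sigma^{n-n_1}$, for $\sigma\in\{\pm1\}$ and $w\in\{0,1\}^\ell$;
- decoders that map $z\in\Sigma^n$ to a string $\tau(z)\in\{0,1\}^{4K}$ and lists $L_+(z),L_-(z)\subseteq\{0,1\}^\ell$.

They must satisfy two conditions.

- **Recovery.** If $\xi$ is in the support of $P_\sigma(w)$ and $z\in\mathcal U(E(\theta),\xi)$, then $\tau(z)=\theta$ and $w\in L_\sigma(z)$.
- **Meeting.** For all $w_+,w_-$, there is a coupling $(\xi_+,\xi_-)$ of $P_+(w_+)$ and $P_-(w_-)$ under which $\mathcal U(E(\theta),\xi_+)$ and $\mathcal U(E(\theta),\xi_-)$ always intersect, for every $\theta$.

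**Lemma 3.4.** *If $\mathcal U$ has a $(K,\ell)$-crossing, there is a class $\{c_+,c_-\}$ for which every $(m,s,\eta)$-learner satisfies*
$$\mathrm{SAT}(K,\ell)\le\mathrm{poly}(K)\cdot s\,m^2/\eta^2 .$$
*Each concept is evaluated by running the decoders and spending time $\mathrm{poly}(K)$ on each listed string.*

The proof uses two classical devices. One is the minimax argument that turns weak predictors for all distributions into a worst-case circuit (Lipton and Young, 1994; Freund, 1995; Impagliazzo, 1995). The other is the self-reduction that Selman (1979) used for P-selective sets. Protecting information from the adversary by a code is also a feature of the constructions of Degwekar et al. (2019) and Garg et al. (2020).

*Proof.* **The concepts.** A *tag* is a pair $t=(\varphi,u)$, where $\varphi$ is a $K$-bit circuit on $\ell$ inputs and $u$ is a bit string shorter than $\ell$. We encode tags with $2K$ bits. A *witness* for $t$ is an assignment $w\in\{0,1\}^\ell$ that extends $u$ and satisfies $\varphi$. Its *sign* is $(-1)^{w_{|u|+1}}$. Malformed tags have no witnesses.

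Call $t$ *forced* if it has a witness and all its witnesses have the same sign. For a forced tag, denote this sign by $\beta(t)$ and fix a witness $w(t)$.

Given $z$, parse $\tau(z)$ as $(t_+,t_-)$. Say that side $\sigma$ is *certified* if $L_\sigma(z)$ contains a witness for $t_\sigma$, and then let $\beta_\sigma(z)$ be the sign of the first such witness. For $b\in\{\pm1\}$, define

$$c_b(z)=\begin{cases} b\,\beta_+(z)\beta_-(z)&\text{if both sides are certified,}\\ \sigma&\text{if only side }\sigma\text{ is certified,}\\ +1&\text{otherwise.}\end{cases}$$

**The distributions.** Let $\mu$ be any distribution on forced tags. Draw $t_+,t_-$ independently from $\mu$, and draw $(\xi_+,\xi_-)$ from the coupling for $w(t_+),w(t_-)$. Put

$$x_\sigma=(E(t_+,t_-),\xi_\sigma),\qquad \pi=\beta(t_+)\beta(t_-),$$

and let $z$ be the first point of $\mathcal U(x_+)\cap\mathcal U(x_-)$ in a fixed order. Let $\mathcal D_b$ be the law of the labeled example $(x_{b\pi},\,b\pi)$.

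We claim that $c_b$ has zero robust risk on $\mathcal D_b$. Let $y=b\pi$ and $z'\in\mathcal U(x_y)$. By Recovery, $\tau(z')=(t_+,t_-)$ and side $y$ is certified. If the other side is not certified, then $c_b(z')=y$. If it is, then $c_b(z')=b\pi=y$, because both tags are forced.

**A learner distinguishes $\mathcal D_+$ from $\mathcal D_-$.** Let $(z^*,\pi^*)$ be an independent copy of $(z,\pi)$. Its law does not depend on $b$. Since $z\in\mathcal U(x_{b\pi})$, every predictor $f$ satisfies

$$\mathrm R_{\mathcal U}(f;\mathcal D_b)\ge\Pr[f(z^*)\ne b\pi^*]=\tfrac12-\tfrac b2\,\mathbb E[\pi^*f(z^*)].$$

Let $\mathcal B$ be an $(m,s,\eta)$-learner. Applying its guarantee for both values of $b$ gives

$$\mathbb E_{S\sim\mathcal D_+^m}\big[\pi^*\mathcal B(S,\omega,z^*)\big]-\mathbb E_{S\sim\mathcal D_-^m}\big[\pi^*\mathcal B(S,\omega,z^*)\big]\ge4\eta .$$

Change the laws of the examples from $\mathcal D_-$ to $\mathcal D_+$ one at a time. Some step increases the expectation by at least $4\eta/m$. By averaging, we can fix the other $m-1$ examples, $\omega$, $z^*$ and $\pi^*$ while preserving this gap. What remains of $\pi^*\mathcal B$ is a $\pm1$-valued function $G$ of one labeled example, with

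$$\frac{4\eta}m\le\mathbb E\big[G(x_\pi,\pi)-G(x_{-\pi},-\pi)\big]=\mathbb E\big[\pi\,G(x_+,+1)\big]-\mathbb E\big[\pi\,G(x_-,-1)\big].$$

The equality follows by considering $\pi=+1$ and $\pi=-1$ separately.

**A weak predictor of the sign.** Choose $\sigma$ such that $\mathbb E[\sigma\pi\,G(x_\sigma,\sigma)]\ge\gamma$, where $\gamma=2\eta/m$. Conditioned on both tags, $\xi_\sigma$ has law $P_\sigma(w(t_\sigma))$. Hence $(t_\sigma,\xi_\sigma)$ is independent of $t_{-\sigma}$. Fix a value of $(t_\sigma,\xi_\sigma)$ for which the conditional expectation is at least $\gamma$. Viewed as a function of $t=t_{-\sigma}$,

$$Q(t)=\sigma\,\beta(t_\sigma)\,G\big((E(t_+,t_-),\xi_\sigma),\sigma\big)$$

then satisfies $\mathbb E_{t\sim\mu}[\beta(t)Q(t)]\ge\gamma$. The function $Q$ is obtained from $\mathcal B$ by replacing each input wire with a constant or a literal of $t$, and possibly negating the output. So it has a circuit of size $s+O(K)$.

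**Boosting.** Such a circuit exists for every $\mu$. By the minimax theorem, there is a distribution over circuits of this size with $\mathbb E_Q[\beta(t)Q(t)]\ge\gamma$ for every forced $t$. Draw $J=\lceil4K/\gamma^2\rceil$ circuits independently from it. By Hoeffding's inequality, their majority vote errs on a given forced tag with probability at most $e^{-J\gamma^2/2}<2^{-2K}$. There are at most $2^{2K}$ tags. Thus some circuit $Q^*$ of size $O(J(s+K))$ computes $\beta$ on all forced tags.

**Deciding satisfiability.** Given $\varphi$, start with the empty string $u$. Append the bit indicated by $Q^*(\varphi,u)$, and repeat until $|u|=\ell$. Accept if $u$ satisfies $\varphi$.

If $\varphi$ is satisfiable, then $u$ extends to a satisfying assignment at every step. Indeed, if $(\varphi,u)$ is forced, $Q^*$ supplies the correct bit, and otherwise both bits are correct. If $\varphi$ is unsatisfiable, we reject. The total size is $O(\ell J(s+K))+\mathrm{poly}(K)$, which proves the lemma. ∎

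It remains to find a crossing for every hard rule. The next lemma locates the obstruction to normalization. For $e\in\Sigma$, write $\Gamma(e)=\{a:V(a)\cap V(e)\ne\emptyset\}$.

**Lemma 3.5.** *If $V$ is not normalizable, then $\bigcap_{a\in\Gamma(e)}V(a)=\emptyset$ for some $e\in\Sigma$.*

*Proof.* Suppose that all these intersections are nonempty. Write $a\sim a'$ if $V(a)$ meets $V(a')$. If $a\sim e\sim a'$, then $a,a'\in\Gamma(e)$, so $a\sim a'$. Thus $\sim$ is an equivalence relation, and its classes are the sets $\Gamma(e)$.

For each class, choose a point that lies in $V(a)$ for all its members $a$. Let $\kappa(a)$ be the point chosen for the class of $a$, so that $\kappa(a)\in V(a)$. If $p\in V(a)$, then $p\in V(p)\cap V(a)$. Hence $p\sim a$ and $\kappa(p)=\kappa(a)$. So $V$ is normalizable. ∎

The symbol $e$ will serve as a blank, since every string over $\Gamma(e)$ shares a perturbation with $ee\cdots e$. We would like to write witnesses over $\Gamma(e)$. As in Example 3.2, however, *every* two such strings may share a perturbation, which rules out unique decoding. Short lists are still possible, through the connection between perfect hashing and zero-error list decoding (Fredman and Komlós, 1984; Elias, 1988).

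**Lemma 3.6.** *Let $\Gamma\subseteq\Sigma$ have size $g\ge2$, with $\bigcap_{a\in\Gamma}V(a)=\emptyset$. Let $q\ge g$ be a power of two, and set $\lambda=g3^g\log q$ and $\ell=\lfloor q/g\rfloor\log q$. There is a map $\mathrm{Enc}:\{0,1\}^\ell\to\Gamma^{q\lambda}$ and a $\mathrm{poly}(q)$-time decoder that, given any string in $\mathcal U_V(\mathrm{Enc}(w))$, outputs a list containing $w$.*

*Proof.* We first find a map $H:\mathbb F_q\to\Gamma^\lambda$ under which any $g$ distinct field elements receive all $g$ symbols in some coordinate. For a uniformly random $H$ and a fixed set of $g$ elements, each coordinate succeeds independently with probability $g!/g^g\ge3^{-g}$. The expected number of failing sets is therefore at most $q^g\exp(-\lambda3^{-g})<1$. Since $g$ is constant, the method of conditional expectations finds a suitable $H$ in time $\mathrm{poly}(q)$.

For any $v\in\Sigma^\lambda$, at most $g-1$ elements $\alpha\in\mathbb F_q$ satisfy $v\in\mathcal U_V(H(\alpha))$. Otherwise, some coordinate of $v$ would lie in $V(a)$ for every $a\in\Gamma$.

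Now identify $w$ with a polynomial $p_w$ over $\mathbb F_q$ of degree less than $\lfloor q/g\rfloor$. Let $\mathrm{Enc}(w)$ be the concatenation of the blocks $H(p_w(\alpha))$, for $\alpha\in\mathbb F_q$. From a perturbed codeword, list the at most $g-1$ candidate values for each block. This gives at most $(g-1)q$ points of $\mathbb F_q^2$, of which $q$ lie on the graph of $p_w$. Since $q^2>(q/g)(g-1)q$, Lemma 2.4 returns a list containing $p_w$. ∎

We can now prove the dichotomy.

*Proof of Theorem 3.1.* **Normalizable and degenerate rules.** Suppose that $\kappa$ normalizes $V$, and apply it to strings coordinatewise. Run $\mathcal A$ on the examples $(\kappa(x_i),y_i)$ to obtain $h$, and output $h\circ\kappa$. Since $\kappa(x)\in\mathcal U_V(x)$, a concept with zero robust risk on $\mathcal D$ has zero error on the law of $(\kappa(x),y)$. So the guarantee of $\mathcal A$ applies. Since $\kappa$ is constant on $\mathcal U_V(x)$, with probability at least $1-\delta$ we have

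$$\mathrm R_{\mathcal U_V}(h\circ\kappa;\mathcal D)=\Pr[h(\kappa(x))\ne y]\le\varepsilon .$$

If $V$ is degenerate, any two perturbation sets intersect. A robustly realizable distribution then uses only one label, and we output the label of the first example.

**Hard rules.** Since $V$ is not degenerate, there are symbols $a_0,a_1$ with $V(a_0)\cap V(a_1)=\emptyset$. Let $K=\lfloor n/8\rfloor$, and let $E$ write each bit $i\in\{0,1\}$ as $a_i$. This uses at most $n/2$ coordinates. The decoder $\tau$ reads a coordinate as $1$ exactly when it lies in $V(a_1)$.

Since $V$ is not normalizable, Lemma 3.5 gives a symbol $e$ such that Lemma 3.6 applies to $\Gamma=\Gamma(e)$. Choose the largest power of two $q$ with $2q\lambda\le n/2$. Then $\ell=\Theta(n)$. Also $\ell\le q\lambda/2\le n/8$, so $\ell\le K$. Let $P_+(w)$ and $P_-(w)$ be the point masses on

$$\big(\mathrm{Enc}(w),\ e^{q\lambda}\big)\qquad\text{and}\qquad\big(e^{q\lambda},\ \mathrm{Enc}(w)\big),$$

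respectively, where $e^{q\lambda}$ denotes $q\lambda$ copies of $e$. Fill any unused coordinates with $e$. Let $L_+$ and $L_-$ apply the decoder of Lemma 3.6 to the first and second part, respectively.

Recovery holds by Lemma 3.6. For Meeting, consider any coordinate of the two strings being compared. Either they agree there, or one holds $e$ and the other holds a symbol of $\Gamma(e)$. In both cases the two symbols have a common replacement. So we have a $(K,\ell)$-crossing with polynomial-time decoders, and Lemma 3.4 gives the stated inequality.

An efficient robust learner therefore gives polynomial-size circuits for satisfiability. Finally, fix $j$. Any instance with $\ell'$ inputs and $j\ell'\lceil\log\ell'\rceil$ bits fits the parameters $(K,\ell)$ for some $n=\Theta(\ell'\log\ell')$. Since $m\le s$, learners with $s/\eta=2^{o(n/\log n)}$ would give circuits of size $2^{o(\ell')}$ for these instances. As $j$ is arbitrary, this contradicts ETH. ∎

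### 3.1 What Access to the Adversary Is Necessary?

The *mistake oracle* of Montasser, Hanneke and Srebro (2020) receives a predictor $f$ and an example $(x,y)$. It returns some $z\in\mathcal U(x)$ with $f(z)\ne y$, or reports that none exists. For hard rules, any efficient general reduction yields an implementation of this oracle. The same equivalence shows that the assumption $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ in Theorem 3.1 cannot be weakened.

**Corollary 3.7.** *For every hard rule $V$, the following are equivalent.*

1. *Every efficiently PAC learnable class is efficiently robustly learnable with respect to $\mathcal U_V$.*
2. *The classes $\mathcal C_n$ of Theorem 3.1 are efficiently robustly learnable with respect to $\mathcal U_V$.*
3. *The mistake oracle for $\mathcal U_V$, on predictors given as circuits, has polynomial-size circuits.*
4. *$\mathsf{NP}\subseteq\mathsf{P/poly}$.*

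One might hope to strengthen the lower bound to $|\mathcal U|^{1-o(1)}$ for all hard rules. This is false. For the $\ell_\infty$ rule, $|\mathcal U|$ can be $(2r+1)^n$, but far fewer perturbations need to be examined.

**Claim 3.8.** *Let $V$ be the $\ell_\infty$ rule of radius $r$ on $\{0,\dots,L\}$, with $L\ge 1$, and let $\Lambda=\lceil\log(2r+1)\rceil$. There is an adversary $\mathcal U_0$ with $\mathcal U_0(x)\subseteq\mathcal U_V(x)$ and $|\mathcal U_0|\le(2\Lambda+2)^n$ that has the following property. Every predictor $f$ can be transformed into a predictor $\hat f$, using at most $(\Lambda+2)^n$ evaluations of $f$ per prediction, such that $\mathrm R_{\mathcal U_V}(\hat f;\mathcal D)\le\mathrm R_{\mathcal U_0}(f;\mathcal D)$ for all $\mathcal D$.*

It therefore suffices to train against $\mathcal U_0$, which has only $O(\log(2r+1))^n$ perturbations per example. Both statements are proved in Appendix A.

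## 4 Learning with a Budget of Substitutions

We now let the adversary change at most $\rho$ coordinates. A smaller adversary asks less of the learner, but realizability also promises less about the target. In particular, $\kappa(x)$ need not be a perturbation of $x$, so normalization may change the label. Does any rule still allow a shortcut? Only the identity rule does.

**Theorem 4.1.** *Let $V$ be a rule with $V(a)\ne\{a\}$ for some $a$, and let $\mathcal U=\mathcal U_{V,\rho}$.*

1. *For every constant $\rho\ge1$, there are classes of two concepts with circuits of size $n^{1+o(1)}$ such that the following holds under SETH. For no $\delta>0$ do these classes have $(m,s,\frac14)$-learners with $sm^2\le|\mathcal U|^{1-\delta}$ for all large $n$.*
2. *Let $\rho(n)$ be computable in polynomial time, with $1\le\rho(n)\le n^{1/3}$ and $\rho(n)\le\rho(n+1)\le\rho(n)+1$. There are classes of two polynomial-time concepts that, under ETH, have no $(m,s,\frac14)$-learners with $s=|\mathcal U|^{o(1)}$.*

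For comparison, at constant accuracy and confidence, the reduction of Montasser, Hanneke and Srebro (2020) learns these classes from $O(1)$ examples at cost $|\mathcal U|\cdot\mathrm{poly}(n)$.

To prove part 1, we need a crossing in which the witness length is $\log|\mathcal U|-O(1)$. Each substitution must then carry about $\log n$ bits. There is a further difficulty when substitutions are reversible: an adversary that can write a witness into a blank area can also erase one. In that case we use no blank area. Instead, we hide the witness in a random string using syndromes of the Hamming code, as in matrix embedding for steganography (Crandall, 1998).

**Lemma 4.2.** *Let $V$ be as in Theorem 4.1. Let $q\ge2\rho$ be a power of two, let $1\le k\le\rho$, and let $\ell=k\log q\le K$. If $n\ge2\rho q+4K(2\rho+1)$, then $\mathcal U_{V,\rho}$ has a $(K,\ell)$-crossing. For constant $\rho$, its lists have constant size and its decoders have circuits of size $n\cdot\mathrm{polylog}(n)$. If $k\le\lceil\rho/2\rceil$, its decoders run in time $\mathrm{poly}(n)$ for arbitrary $\rho$.*

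*Proof.* Choose $a'\in V(a)$ with $a'\neq a$. The encoding $E$ writes each bit as $2\rho+1$ copies of $a$ or $a'$, and $\tau$ decodes by majority. The next $2\rho q$ coordinates form $2\rho$ blocks, and the positions within each block are indexed by $\mathbb F_q$. Any remaining coordinates hold $a$.

Fix distinct $\alpha_1,\dots,\alpha_{2\rho}\in\mathbb F_q$, and identify $w\in\{0,1\}^\ell$ with a polynomial $p_w$ of degree less than $k$. In each of two cases, we verify Meeting and the following property:

$(\ast)$ From any perturbation of an example built from $P_\sigma(w)$, one can read off at most $2\rho$ points of $\mathbb F_q^2$, at least $\rho$ of which lie on the graph of $p_w$.

**Irreversible case: $a\notin V(a')$.** Assign blocks $1,\dots,\rho$ to side $+$ and the other blocks to side $-$. Let $P_\sigma(w)$ be the point mass on the following string. In each block $i$ of side $\sigma$, position $p_w(\alpha_i)$ holds the mark $a'$. All other positions hold $a$.

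The string that carries the marks of both $w_+$ and $w_-$ is reachable from either side by $\rho$ substitutions. This proves Meeting.

For $(\ast)$, output the point $(\alpha_i,v)$ whenever position $v$ in a block $i$ of side $\sigma$ holds a symbol other than $a$. No mark can be turned into $a$, and the adversary creates at most $\rho$ additional points.

**Reversible case: $a\in V(a')$.** Define the *value* of a block to be the sum in $\mathbb F_q$ of the positions that hold $a'$. Under $P_\sigma(w)$, for either $\sigma$, the blocks are independent, and block $i$ is uniform among the strings in $\{a,a'\}^q$ of value $p_w(\alpha_i)$.

The field has characteristic two, so toggling position $v$ between $a$ and $a'$ adds $v$ to the value. This toggle is therefore a bijection from the strings of any value $v'$ to those of value $v'+v$.

Draw $\xi_+\sim P_+(w_+)$, and obtain $\xi_-$ by toggling position $p_{w_+}(\alpha_i)+p_{w_-}(\alpha_i)$ in each block $i$. Then $\xi_-$ has law exactly $P_-(w_-)$. Performing only the first $\rho$ toggles gives a string reachable from both $\xi_+$ and $\xi_-$ by $\rho$ substitutions. This proves Meeting.

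For $(\ast)$, output the $2\rho$ points $(\alpha_i,\text{value of block }i)$. At least $\rho$ blocks are untouched by the adversary.

**Decoding.** In both cases, let $L_\sigma(z)$ consist of all $w$ such that the graph of $p_w$ contains at least $\rho$ of the points read from $z$. If more than $2\rho$ points are read, let the list be empty. Recovery follows from $(\ast)$.

Since $k\le\rho$, the list can be found by interpolating through each of the at most $4^\rho$ subsets of $\rho$ points. For constant $\rho$, reading the points and interpolating takes size $n\cdot\mathrm{polylog}(n)$. If $k\le\lceil\rho/2\rceil$, then $\rho^2>(k-1)\cdot2\rho$, and Lemma 2.4 finds the list in polynomial time. ∎

*Proof of Theorem 4.1.* Let $q$ be the largest power of two not exceeding $n/(4\rho)$. In both parts, $q\ge2\rho$ for large $n$. We also have $\binom n\rho\le|\mathcal U|\le(n|\Sigma|)^\rho$.

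**Constant budget.** Take $k=\rho$, so that $2^\ell=q^\rho=\Theta(|\mathcal U|)$. Take $K=2^{\lceil\sqrt\ell\rceil}=n^{o(1)}$. For large $n$, Lemmas 4.2 and 3.4 give two concepts with circuits of size $n^{1+o(1)}$.

Suppose that these classes have learners with $sm^2\le|\mathcal U|^{1-\delta}$ for all large $n$. Given a large $\ell'$, choose the least $n$ with $\ell\ge\ell'$. Then $\ell\le\ell'+\rho$. For every fixed $j$ we eventually have $K\ge(\ell')^j$, and so

$$\mathrm{SAT}\big((\ell')^j,\ell'\big)\le\mathrm{poly}(K)\cdot|\mathcal U|^{1-\delta}\le2^{(1-\delta)\ell'+O(\sqrt{\ell'})} .$$

This contradicts SETH with parameter $\delta/2$.

**Growing budget.** Take $k=\lceil\rho/2\rceil$, so that $\ell=\Theta(\rho\log n)=\Theta(\log|\mathcal U|)$. Take $K=\ell\lceil\log\ell\rceil^2$. Then $4K(2\rho+1)=O(n^{2/3}\log^3n)$, which is at most $n/2$ for large $n$. Lemmas 4.2 and 3.4 give two polynomial-time concepts.

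Given a large $\ell'$, choose the least $n$ with $\ell\ge\ell'$. Since $\rho(n)\le\rho(n-1)+1$, we have $\ell=O(\ell')$. For every fixed $j$ we eventually have $K\ge j\ell'\lceil\log\ell'\rceil$. Learners with $m\le s=|\mathcal U|^{o(1)}$ would therefore give

$$\mathrm{SAT}\big(j\ell'\lceil\log\ell'\rceil,\ell'\big)\le\mathrm{poly}(K)\cdot s^3=2^{o(\ell')},$$

which contradicts ETH. ∎

## 5 Discussion

For substitution adversaries, whether an efficient general reduction exists can be read off the rule. We close with an extension and the limits of our results.

**Agnostic Setting** The dichotomy also holds without realizability. For a normalizable rule, the error of any concept on $(\kappa(x),y)$ is at most its robust risk, so one call to an agnostic learner suffices. For a degenerate rule, no predictor is robustly correct on two examples with different labels, so the better constant predictor is optimal. For a hard rule, our two-concept class is efficiently agnostically learnable, and the lower bound applies unchanged.

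**Exact Cost** Three quantitative gaps remain. Theorem 3.1 loses a factor $\log n$ in the exponent, because ETH instances on $\ell$ variables take about $\ell\log\ell$ bits to describe. We do not determine the best exponent for each hard rule, which by Claim 3.8 can be much smaller than that of enumeration. We also do not know whether the factor $m^2$ in Theorem 4.1 can be removed.

**Other Adversaries and Distributions** Our hard distributions depend on the learner, as the distribution-free model permits, so the results say nothing about a fixed natural distribution. Lemma 3.4 applies to any adversary that has a crossing. It would be interesting to know whether a similar dichotomy holds for adversaries given by finite-state transducers, which can also insert and delete symbols.

## Broader Impact

This work is theoretical. It identifies threat models for which preprocessing gives a general defense, and others for which an efficient defense must exploit the hypothesis class or the data. It provides no attack on deployed systems.

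## A Appendix

*Proof of Corollary 3.7.* Statement 1 implies 2 because $\mathcal C_n$ is efficiently PAC learnable. Statement 2 implies 4 by Theorem 3.1. Statement 4 implies 3 because finding a mistake is an NP search problem.

For the remaining implications, let $\mathcal H$ be a finite class. By a union bound, with probability at least $1-\delta$, every member of $\mathcal H$ that is robustly correct on $\lceil\varepsilon^{-1}\ln(|\mathcal H|/\delta)\rceil$ independent examples has robust risk at most $\varepsilon$.

Under statement 3, we can test both concepts of $\mathcal C_n$ on the sample and return one that is robustly correct. This gives 2.

Under statement 4, every search problem in the polynomial hierarchy has polynomial-size circuits. Given an efficiently PAC learnable class, let $\mathcal H$ be the set of all circuits of a polynomial size large enough to represent its concepts. Finding a member of $\mathcal H$ that is robustly correct on the sample is a $\Sigma_2^p$ search problem, and $\ln|\mathcal H|=\mathrm{poly}(n)$. This gives 1. ∎

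*Proof of Claim 3.8.* First let $n=1$. Call $L$ and the multiples of $2r+1$ in $\Sigma$ *grid points*. Each interval $V(a)$ contains one or two grid points.

Given $f:\Sigma\to\{\pm1\}$ and $z\in\Sigma$, choose consecutive grid points $u_0<v_0$ with $u_0\le z\le v_0$. If $f(u_0)=f(v_0)$, output this label. Otherwise, set $(u,v)=(u_0,v_0)$ and bisect as follows. While $v>u+1$, query $p=\lfloor(u+v)/2\rfloor$, and set $u=p$ if $f(p)=f(u_0)$ and $v=p$ if not. Finally, output $f(u_0)$ if $z\le u$, and $f(v_0)$ otherwise. This uses at most $\Lambda+2$ evaluations.

Let $V_0(a)$ consist of the grid points in $V(a)$, together with all points of $V(a)$ that the bisection queries when $f$ is the $\pm1$ indicator of $V(a)$. For that function, bisection takes place in at most two grid cells. Hence $|V_0(a)|\le2\Lambda+2$.

We claim that if $f\equiv y$ on $V_0(a)$ and $z\in V(a)$, then the output is $y$. The interval $V(a)$ contains $u_0$ or $v_0$, so the claim is immediate when $f(u_0)=f(v_0)$. Otherwise, $V(a)$ contains exactly one of them. Suppose that it contains $u_0$; the other case is symmetric.

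Let $M=\max V(a)$. The bisection for the indicator of $V(a)$ ends with $u=M$. The bisection for $f$ can first depart from it only at a midpoint $p>M$ with $f(p)=y$, and $u>M$ from then on. In either case, the final value of $u$ satisfies $u\ge M\ge z$. So the output is $f(u_0)=y$.

For general $n$, let $\mathcal U_0(x)=\prod_iV_0(x_i)$ and $f_0=f$. Obtain $f_i$ by applying the one-dimensional procedure to $f_{i-1}$ in coordinate $i$, with the other coordinates held fixed. If $f\equiv y$ on $\mathcal U_0(x)$, then by induction $f_i\equiv y$ on

$$V(x_1)\times\dots\times V(x_i)\times V_0(x_{i+1})\times\dots\times V_0(x_n).$$

Thus $\hat f=f_n$ equals $y$ on all of $\mathcal U_V(x)$. Each of its predictions uses at most $(\Lambda+2)^n$ evaluations of $f$. ∎
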